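# Sample Path Equivalence of Gaussian Processes from the Covariance Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance kernel of a Gaussian process (GP) determines which Hölder and Sobolev spaces contain its sample paths. Membership of such spaces is, however, a coarse description of a path. We determine when two kernels produce the *same* sample paths up to the addition of a more regular function. We first show that the Feldman–Hájek dichotomy holds modulo every Borel linear space $E$: either two GPs share all almost sure properties that are insensitive to perturbations from $E$, or one such property separates them. We then give a necessary and sufficient condition on the kernels for the first alternative. The condition is valid for the almost-Hölder spaces and the reflexive Sobolev spaces, and within a broad class of Banach spaces it is valid exactly for the K-convex ones. For Matérn-type kernels it reduces to a Sobolev condition on the difference of the kernels. As an application, we find the optimal Hölder exponent in the decomposition theorem for log-correlated fields.

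## 1 Introduction

A GP prior is specified through a kernel, but it is judged by its sample paths. Da Costa, Pförtner, Da Costa and Hennig [6] give necessary and sufficient conditions on the kernel for these paths to have a prescribed almost-Hölder regularity. Their wider aim is to understand the functions on which a GP places its mass, so that a prior can be fitted tightly to a problem.

A regularity exponent answers this only in part. Matérn and Wendland GPs can have the same exponent, for example, and this does not tell us whether their paths have the same singularities. The natural comparison is to disregard a space $E$ of regular functions and ask whether anything is left that distinguishes the two processes. There are two reasons to do so.

1. It shows **what the choice of kernel commits us to**. If two GPs agree modulo $E$, then every almost sure statement about the fine structure of one of them holds for the other.
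2. It allows **reduction to a model case**. If $f_1=f_2+g$ with $g$ regular, one may work with whichever process is more convenient. This is a standard method for log-correlated fields [16].

Two extreme cases are understood. If one kernel is zero, we are asking whether the other has samples in $E$, which is the question of [6]. If $E=\{0\}$, the answer is the Feldman–Hájek theorem [8, 11]. Here we treat two arbitrary kernels and a general space $E$.

### 1.1 Summary of Contributions

In the Hölder scale our main results, Theorems 3.1 and 3.2, read as follows.

**Corollary 1.1.** *Let $k_1,k_2$ be continuous kernels on an open set $O\subset\mathbb R^d$, and let $f_i\sim\mathcal{GP}(0,k_i)$. Let $\mathcal H_1,\mathcal H_2,\mathcal H$ be the reproducing kernel Hilbert spaces (RKHSs) of $k_1$, $k_2$ and $k_1+k_2$. Let $E=C^{s-}_{\rm loc}(O)$ with $0<s\le\infty$, and consider the Borel properties of paths that are unchanged by adding elements of $E$. Then either*

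- *each such property holds almost surely for $f_1$ if and only if it does for $f_2$, or*
- *some such property has probability one for $f_1$ and probability zero for $f_2$.*

*The first alternative holds if and only if $\mathcal H_1+E=\mathcal H_2+E$ and*
$$k_1(x,y)-k_2(x,y)=a(x,y)+a(y,x)+b(x,y),$$
*where $x\mapsto a(x,\cdot)$ belongs to $C^{s-}_{\rm loc}(O;\mathcal H)$ and $b\in\mathcal H\otimes\mathcal H$. The processes can be realised jointly Gaussian with $f_1-f_2\in E$ almost surely if and only if such a decomposition exists with $b=0$.*

Theorem 3.3 makes the condition explicit when the RKHSs are Sobolev spaces. We apply it to Matérn and Wendland kernels in Propositions 3.1 and 3.2. The results also cover distribution-valued fields, and Proposition 3.3 gives the following.

**Corollary 1.2.** *Let $f_1,f_2$ have kernels $-\log|x-y|+g_i(x,y)$ on $O$. If $g_1-g_2\in C^r_{\rm loc}(O\times O)$ for some $r>d/2$, then the fields can be coupled so that $f_1-f_2$ is locally Hölder continuous. The exponent $d/2$ is optimal: there is a pair with $g_1$ smooth and $g_2\in C^{(d/2)-}_{\rm loc}$ such that, under every coupling, $f_1-f_2\notin L^2_{\rm loc}(O)$ almost surely.*

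Finally, Theorem 4.1 identifies the Banach spaces $E$ for which our kernel condition is valid.

### 1.2 Related Work

For a single kernel, necessary and sufficient conditions are known for almost-Hölder paths [6] and for Sobolev paths [12]. Paths in reproducing kernel Hilbert and Banach spaces are studied in [23] and [18]. Kallianpur's zero–one law [17] is the case $k_2=0$ of our dichotomy.

For two kernels, the closest work is that of Junnila, Saksman and Webb [16]. They construct a coupling with Hölder continuous difference on relatively compact subdomains when $k_1-k_2\in H^{d+\epsilon}_{\rm loc}(O\times O)$. Quantitative couplings of smooth fields are built in [3] and [7]. These results give sufficient conditions. Ours are also necessary, and the necessity covers couplings that are not jointly Gaussian and succeed only with small probability. Equivalence of stationary Gaussian measures is treated in [14], and the Matérn case in [26, 1, 5].

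We use the Feldman–Hájek theorem and the main theorem of [6] as inputs. The link between couplings and invariant events is a known principle [24, 15], which we use through Kellerer's duality theorem [20]. The rotation argument in Theorem 3.1 is modelled on Fernique's proof of the zero–one law [9]. The flow in Lemma A.1 is a linear instance of Moser's method [21]. K-convexity was introduced by Maurey and Pisier; see [13, 22]. The obstruction behind Theorem 4.1, that Gaussian vectors need not lift from quotients of $\ell_1$, is familiar in Banach space theory.

## 2 Preliminaries

Let $O\subset\mathbb R^d$ be open and nonempty, and write $H^t$ for the $L^2$-Sobolev spaces. Fix $m\ge d$. Our paths live in the separable Fréchet space $\mathcal X=H^{-m}_{\rm loc}(O)$ and are tested against $V=C_c^\infty(O)$. A *subspace* always means a Borel linear subspace of $\mathcal X$. Any separable Fréchet space continuously embedded in $\mathcal X$ is a subspace, and its Borel sets are those it inherits from $\mathcal X$ [19].

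**Definition 2.1.** A *GP* is a centered Gaussian random element $f$ of $\mathcal X$. Its *kernel* is the bilinear form $k(\varphi,\psi)=\mathbb E[f(\varphi)f(\psi)]$ on $V$. We say that $k$ *has samples in* a subspace $E$ if $f\in E$ almost surely.

We identify a function on $O\times O$ with the bilinear form it defines. In particular, every continuous positive definite function on $O\times O$ is a kernel.

The RKHS of $k$ is a Hilbert space $\mathcal H_k$ continuously embedded in $\mathcal X$. The feature map $\Phi_k\colon V\to\mathcal H_k$ is defined by $\langle\Phi_k\varphi,h\rangle=h(\varphi)$. It has dense range, and $k=\langle\Phi_k\cdot,\Phi_k\cdot\rangle$.

For $0<s\le\infty$, let $C^{s-}_{\rm loc}(O)$ be the intersection of the local Hölder spaces $C^t_{\rm loc}(O)$ over non-integer $t\in(0,s)$. Thus $C^{\infty-}_{\rm loc}=C^\infty$. We use the same notation for Hilbert-valued functions.

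We need four known facts. The first three can be found in [4].

**(G1)** A centered Gaussian family indexed linearly by $V$, whose covariance is a kernel, is a modification of $(f(\varphi))_{\varphi\in V}$ for a GP $f$ on the same probability space.

**(G2)** If $k$ is a kernel and $r$ is a symmetric form with $0\le r\le Ck$, then $r$ is a kernel. If $k$ has samples in $E$, so does $r$. (Take independent $g,g'$ with kernels $r$ and $Ck-r$. Then $g\pm g'\in E$, so $g\in E$.)

**(G3)** *(Feldman–Hájek.)* The laws of two GPs are either equivalent or mutually singular. The laws for kernels $k$ and $\tilde k$ are equivalent if and only if $\tilde k=\langle T\Phi_k\cdot,\Phi_k\cdot\rangle$, where $T$ is positive and invertible and $T-I$ is Hilbert–Schmidt. In that case $C^{-1}k\le\tilde k\le Ck$ for some $C$.

**(G4)** A kernel has samples in $C^{s-}_{\rm loc}(O)$ if and only if it equals $\langle\alpha(x),\alpha(y)\rangle$ for a Hilbert-valued function $\alpha$ of class $C^{s-}_{\rm loc}$. This is [6, Theorem 3.1], written in terms of mean-square derivatives by means of [6, Lemma A.3].

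### 2.1 Setup

Throughout, $k_1,k_2$ are kernels with laws $\mu_i$, RKHSs $\mathcal H_i$ and feature maps $\Phi_i$. The RKHS and feature map of $k_1+k_2$ are $\mathcal H$ and $\Phi$. The map $\Phi\varphi\mapsto(\Phi_1\varphi,\Phi_2\varphi)$ identifies $\mathcal H$ isometrically with a closed subspace of $\mathcal H_1\oplus\mathcal H_2$. We write $\Pi$ for the orthogonal projection onto it.

A *coupling* is a pair $(f_1,f_2)$ on one probability space with laws $\mu_1,\mu_2$. It is a *Gaussian coupling* if the pair is jointly Gaussian.

**Definition 2.2.** Let $E$ be a subspace. A Borel set $A\subset\mathcal X$ is *$E$-invariant* if $A+E=A$. The kernels are

1. *equivalent modulo $E$* if $\mu_1$ and $\mu_2$ have the same $E$-invariant null sets;
2. *singular modulo $E$* if $\mu_1(A)=1$ and $\mu_2(A)=0$ for some $E$-invariant $A$.

The spaces $E$ of interest are dense in $\mathcal X$. The quotient $\mathcal X/E$ then has no nonzero continuous linear functional, so (G3) cannot be applied to it.

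## 3 Equivalence Modulo a Function Space

**Theorem 3.1 (Dichotomy).** *Let $E$ be any subspace. Then $k_1$ and $k_2$ are either equivalent or singular modulo $E$. They are equivalent if and only if some coupling satisfies $\mathbb P(f_1-f_2\in E)>0$. If they are equivalent and $E\cap\mathcal H_2$ is dense in $\mathcal H_2$, then some coupling satisfies $\mathbb P(f_1-f_2\in E)=1$.*

To decide between the alternatives we use two classes of bilinear forms.

**Definition 3.1.**

1. $\mathcal A(E)$ consists of the forms $a(\varphi,\psi)=\langle\Psi\varphi,\Phi\psi\rangle$, where $\Psi\colon V\to\mathcal H$ is linear and $\langle\Psi\cdot,\Psi\cdot\rangle$ is a kernel with samples in $E$. We put $a^\top(\varphi,\psi)=a(\psi,\varphi)$.
2. $\mathcal H\otimes\mathcal H$ consists of the forms $\langle B\Phi\varphi,\Phi\psi\rangle$ with $B$ Hilbert–Schmidt on $\mathcal H$.

In pointwise notation, $a\in\mathcal A(E)$ means that the single kernel $\langle a(x,\cdot),a(y,\cdot)\rangle_{\mathcal H}$ has samples in $E$. By (G4),
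$$a\in\mathcal A\big(C^{s-}_{\rm loc}(O)\big)\iff \big(x\mapsto a(x,\cdot)\big)\in C^{s-}_{\rm loc}(O;\mathcal H).\tag{1}$$

**Definition 3.2.** A separable Fréchet space $E$, continuously embedded in $\mathcal X$, is *K-convex* if its topology is generated by seminorms each of which satisfies, for some $p\in(1,\infty)$ and $C<\infty$,
$$\mathbb E\Big\|\sum_{j=1}^n\xi_j\,\mathbb E[\xi_jD]\Big\|^p\le C\,\mathbb E\|D\|^p.\tag{2}$$
Here $n$ is arbitrary, the $\xi_j$ are independent standard normal, and $D$ is any finitely-valued random element of $E$ on the same probability space.

**Remark 3.1.** The local Sobolev spaces $H^{t,p}_{\rm loc}(O)$ with $t\ge0$ and $1<p<\infty$ are K-convex, and so is $C^{s-}_{\rm loc}(O)$. Indeed, the orthogonal projection onto the span of $\xi_1,\dots,\xi_n$ is bounded on $L^p(\Omega)$ uniformly in $n$. This follows for $p\ge2$ from the equivalence of Gaussian moments, and for $p<2$ by duality. By Fubini's theorem, (2) therefore holds for every seminorm $\|Tu\|_{L^p}$ with $T$ linear, and in particular for $\|\chi u\|_{H^{t,p}}$ with $\chi\in V$. By Sobolev embedding, countably many of these seminorms generate the topology of $C^{s-}_{\rm loc}(O)$.

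We can now state the main result.

**Theorem 3.2 (Kernel criterion).**

**(a)** *Let $E$ be any subspace. There is a Gaussian coupling with $f_1-f_2\in E$ almost surely if and only if $k_1-k_2=a+a^\top$ for some $a\in\mathcal A(E)$.*

**(b)** *Let $E$ be K-convex. The following are equivalent.*

1. *$k_1$ and $k_2$ are equivalent modulo $E$.*
2. *$\mathcal H_1+E=\mathcal H_2+E$, and $k_1-k_2=a+a^\top+b$ with $a\in\mathcal A(E)$ and $b\in\mathcal H\otimes\mathcal H$.*
3. *There are jointly Gaussian GPs $\tilde f_1,\tilde f_2$, with laws equivalent to $\mu_1,\mu_2$ respectively, such that $\tilde f_1-\tilde f_2\in E$ almost surely.*

*The implications $2\Rightarrow3\Rightarrow1$ hold for every subspace $E$.*

Both theorems are proved in Appendix A. With (1) and Remark 3.1 they give Corollary 1.1.

**Remark 3.2.** The condition on the RKHSs cannot be dropped: take $k_2=0$ and $k_1=u\otimes u$ with $u\notin E$. The term $b$ cannot be dropped either, as Proposition 3.1 shows.

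We now evaluate the criterion for common kernels. The proofs are in Appendix B.

### 3.1 Kernels of Sobolev Type

Let $\nu\ge0$ and $\tau=\nu+d/2$. We say that $k$ is of *Sobolev type* $\tau$ if
$$H^\tau_c(O)\subset\mathcal H_k\subset H^\tau_{\rm loc}(O),$$
where the subscript $c$ denotes compact support. An example is the restriction to $O$ of a stationary kernel whose spectral density is bounded above and below by positive multiples of $(1+|\xi|^2)^{-\tau}$. We call such a kernel *stationary of type* $\tau$.

**Theorem 3.3.** *Let $k_1,k_2$ be of Sobolev type $\tau$, and let $0<s\le\infty$. There is a coupling with $f_1-f_2\in C^{s-}_{\rm loc}(O)$ almost surely if and only if,*

1. *in general, $k_1-k_2=a+a^\top+b$, where for all $\chi,\chi'\in V$*
$$(\chi\otimes\chi')a\in C^{s-}_{\rm loc}\big(\mathbb R^d;H^\tau(\mathbb R^d)\big),\qquad(\chi\otimes\chi')b\in H^\tau(\mathbb R^d)\otimes H^\tau(\mathbb R^d);$$
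2. *for stationary kernels of type $\tau$, with $(k_1-k_2)(x,y)=\delta(x-y)$,*
$$\delta\in H^{\tau+\min(t,\tau)}_{\rm loc}(O-O)\quad\text{for all }t<s.$$

*Otherwise the kernels are singular modulo $C^{s-}_{\rm loc}(O)$. The coupling can be chosen Gaussian if and only if condition 1 holds with $b=0$. In the stationary case this means $\delta\in H^{\tau+t}_{\rm loc}(O-O)$ for all $t<s$.*

### 3.2 Matérn Kernels

Let $k_i$ have spectral density $c_i(\kappa_i^2+|\xi|^2)^{-\nu-d/2}$ with $\nu,c_i,\kappa_i>0$. Each has samples in $C^{\nu-}_{\rm loc}(O)$ [6].

**Proposition 3.1.** *If $c_1\ne c_2$, the kernels are singular modulo $C^{s-}_{\rm loc}(O)$ for every $s>\nu$. If $c_1=c_2$ and $\kappa_1\neq\kappa_2$, then:*

1. *a Gaussian coupling with difference in $C^{s-}_{\rm loc}(O)$ exists if and only if $s\le\nu+2$;*
2. *for $d\le3$, some coupling has an almost surely $C^\infty$ difference;*
3. *for $d\ge4$, the kernels are singular modulo $C^{s-}_{\rm loc}(O)$ for every $s>\nu+2$.*

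The change at $d=4$ matches the known threshold for equivalence of Matérn measures [26, 1, 5]. The proposition also locates the order of regularity, $\nu+2$, at which the lengthscale becomes visible.

### 3.3 Wendland Kernels

Let $k_1$ be the Wendland kernel on $\mathbb R^d$ with degree parameter $n\ge1$ and support radius one. Let $k_2$ be a Matérn kernel with $\nu=n+\frac12$, scaled so that both radial profiles have the same coefficient of $|x-y|^{2n+1}$.

**Proposition 3.2.** *If $\operatorname{diam}O\le1$, there is a Gaussian coupling with difference in $C^{(\nu+2)-}_{\rm loc}(O)$. If $d$ is odd and $O$ contains two points at distance one, the kernels are singular modulo $C^{s-}_{\rm loc}(O)$ for every $s>\nu$.*

Thus equivalence depends on the kernels away from the diagonal, unlike the Hölder exponent of a single GP.

### 3.4 Kernels with a Hölder Continuous Difference

**Proposition 3.3.** *Let $r\ge d/2$ and $\nu=\frac12(r-\frac d2)$.*

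1. *For arbitrary kernels with $k_1-k_2\in C^{r-}_{\rm loc}(O\times O)$, and every $0<s<\nu$, there is a Gaussian coupling with difference in $C^{s-}_{\rm loc}(O)$.*
2. *For every stationary $k_1$ of type $\nu+d/2$, there is a stationary $k_2$ of the same type such that $k_1-k_2\in C^{r-}_{\rm loc}(O\times O)$ and the two are singular modulo $H^\nu_{\rm loc}(O)$.*

Corollary 1.2 follows. For its second half, take $r=d/2$ and
$$k_1(x,y)=\int_1^\infty e^{-t^2|x-y|^2}\,\frac{dt}t.$$
This kernel is stationary of type $d/2$, and it differs from $-\log|x-y|$ by a smooth function.

**Remark 3.3.** The one-kernel condition (G4) does not involve the dimension. Proposition 3.3 shows that comparing two kernels costs exactly $d/2$ further derivatives. The proof of part 1 uses only that $k_1-k_2$ is locally in $C^{s-}(\mathbb R^d;H^{s+d/2})$. This space contains $H^{d+2s}(\mathbb R^{2d})$, so the hypothesis of [16] is covered too.

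## 4 Discussion on K-Convexity

K-convexity is not an artefact of our proof.

**Theorem 4.1.** *Let $E$ be a separable Banach space, compactly embedded in $\mathcal X$, whose norm is a supremum of continuous linear functionals on $\mathcal X$. Conditions 1–3 of Theorem 3.2(b) are equivalent for all pairs of kernels if and only if $E$ is K-convex. If it is not, there is a pair that admits a coupling with $f_1-f_2\in E$ almost surely, but for which conditions 2 and 3 fail.*

*Proof.* By Theorem 3.2, it suffices to assume that $E$ is not K-convex and to construct such a pair violating condition 3.

Pisier's theorem [22] (see [13, Chapter 7] for the Gaussian formulation) says that $E$ contains a 2-isomorphic copy of $\ell_1^M$ for every $M$. So does each subspace of $E$ of finite codimension $j$, because a subspace of codimension at most $j$ in $\ell_1^{M(j+1)}$ contains $M$ nonzero vectors with disjoint supports.

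**Step 1: one block.** For $l\ge1$ put $n=2^l$ and $N=2^n$. Let $q$ be the $n\times N$ matrix whose columns are all the sign vectors. Each point of $[-1,1]^n$ is the mean of a product measure on $\{\pm1\}^n$. Hence there is a measurable map $L\colon\mathbb R^n\to\mathbb R^N$ with
$$qL(z)=z,\qquad\|L(z)\|_1=\|z\|_\infty.$$

Let $Z\sim\mathcal N(0,n^{-1/2}I_n)$ and $x\sim\mathcal N(0,\sigma_l^2I_N)$ be independent. The total variation distance between the laws of $x+L(Z)$ and $x$ tends to zero as $\sigma_l\to\infty$. Fix $\sigma_l$ so large that some $w$ with the law of $x$ satisfies $\mathbb P(w\ne x+L(Z))\le2^{-l}$. Define
$$X_l=(x,\,qx+Z),\qquad Y_l=(w,\,qw)\qquad\text{in }\ell_1^{N+n},$$
independently for different $l$. Each of $X_l$ and $Y_l$ is Gaussian. By the Borel–Cantelli lemma, almost surely $Y_l-X_l=(L(Z),0)$ for all large $l$. Since $\mathbb E\|Z\|_\infty\le n^{-1/4}\sqrt{2\log 2n}$ is summable in $l$,
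$$\sum_l\|X_l-Y_l\|_1<\infty\quad\text{almost surely}.\tag{3}$$

**Step 2: placing the blocks in $E$.** Let $|\cdot|_l$ be increasing seminorms defining $\mathcal X$. We choose successively 2-isomorphic copies $E_l\subset E$ of $\ell_1^{N+n}$, and regard $X_l,Y_l$ as elements of $E_l$.

By compactness of the embedding, for any $\epsilon>0$ we have $|u|_l\le\epsilon\|u\|_E$ on a subspace of finite codimension. We can therefore arrange that $\mathbb E|X_l|_l+\mathbb E|Y_l|_l\le2^{-l}$.

Once $E_l$ is chosen, take a continuous projection $\pi_l$ of $\mathcal X$ onto $F_l=E_1+\dots+E_l$. Take also finitely many of the functionals defining the norm, whose maximum is at least $\frac12\|\cdot\|_E$ on $F_l$. We require all later blocks to be annihilated by $\pi_l$ and by these functionals.

Consequently, if $u=\sum_lu_l$ converges in $\mathcal X$ with $u_l\in E_l$, then $u_l=(\pi_l-\pi_{l-1})u$, where $\pi_0=0$. If moreover $u\in E$, then $\|u_1+\dots+u_l\|_E\le2\|u\|_E$, so
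$$\|u_l\|_E\le4\|u\|_E.\tag{4}$$
The series $f_1=\sum X_l$ and $f_2=\sum Y_l$ converge almost surely in $\mathcal X$ and define GPs. By (3), $f_1-f_2\in E$ almost surely.

**Step 3: condition 3 fails.** Suppose that $\tilde f_1,\tilde f_2$ satisfy it. By equivalence of laws, they are almost surely sums of blocks $(\tilde x,q\tilde x+\tilde Z)$ and $(\tilde w,q\tilde w)$. These blocks are continuous linear images of the $\tilde f_i$, so they are jointly Gaussian. By (G3),
$$C^{-1}n^{-1/2}I\le\operatorname{Cov}\tilde Z\le Cn^{-1/2}I,$$
with $C$ independent of $l$.

Let $\zeta\in\mathbb R^{N+n}$ be the $l$-th block of $\tilde f_1-\tilde f_2$. Then $\tilde Z=\sum_j\zeta_jv_j$, where the $v_j$ are the columns of the matrix $(-q,\,I_n)$. They satisfy $|v_j|\le\sqrt n$. Hence
$$C^{-1}n^{1/2}\le\mathbb E|\tilde Z|^2=\sum_j\mathbb E\big[\zeta_j\langle v_j,\tilde Z\rangle\big]\le C^{1/2}n^{1/4}\sum_j\|\zeta_j\|_{L^2}=\Big(\frac{\pi C}2\Big)^{1/2}n^{1/4}\,\mathbb E\|\zeta\|_1.$$
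So $\mathbb E\|\zeta\|_1\to\infty$ as $l\to\infty$, and (4) gives $\mathbb E\|\tilde f_1-\tilde f_2\|_E=\infty$. This contradicts Fernique's integrability theorem. ∎

The theorem applies to the $C^n$ functions supported in a fixed closed ball of $O$, for any $n\ge0$. The resulting GPs are supported in that ball, as are all GPs with equivalent laws. The same pair therefore shows that condition 2 is not necessary for equivalence modulo $C^n(O)$. For these spaces Theorems 3.1 and 3.2(a) still apply, but we do not have a kernel criterion for equivalence.

**Remark 4.1.** The proof of Theorem 3.2 is quantitative. Let $E$ be a separable Banach space satisfying (2) with $p=2$ and $C=K^2$. Then any coupling can be replaced by a Gaussian coupling for which $\mathbb E\|f_1-f_2\|_E^2$ is at most $8K^2$ times larger; see the end of Appendix A. For Hilbert norms, Gaussian couplings are known to be exactly optimal [10].

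## 5 Conclusion

Modulo any Borel linear space, two centered GPs either have the same almost sure properties or can be told apart with certainty. In the almost-Hölder and reflexive Sobolev scales, the alternative is decided by the RKHSs and a linear decomposition of $k_1-k_2$. For stationary kernels of Matérn type, only the local Sobolev regularity of one function has to be computed.

# Appendix

## A Proofs of Theorems 3.1 and 3.2

### A.1 Proof of Theorem 3.1

Let $R=\{(x,y)\in\mathcal X^2:x-y\in E\}$, which is a Borel set. Call a probability measure $\pi$ on $R$ a *link* if its marginals satisfy $\pi_i\ll\mu_i$.

**Step 1: if no coupling charges $R$, the kernels are singular modulo $E$.** We use the following consequence of Kellerer's duality theorem ([20]; see [2, Proposition 2.1]). If a Borel subset of a product of two Polish probability spaces is null for every coupling, then it is covered by the preimages of two marginal null sets.

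Thus there are Borel sets $A_i$ with $\mu_i(A_i)=1$ and $(A_1\times A_2)\cap R=\emptyset$. The analytic sets $A_1+E$ and $A_2+E$ are then disjoint. Put $B_0=A_1$. Lusin's separation theorem [19] gives, inductively, Borel sets $B_{j+1}\supset B_j+E$ disjoint from $A_2+E$. Their union is Borel and $E$-invariant, contains $A_1$, and misses $A_2$.

**Step 2: if some coupling charges $R$, the kernels are equivalent modulo $E$.** Conditioning that coupling on $R$ gives a link. For a link $\pi$, put $S_i=\{d\pi_i/d\mu_i>0\}$. Countable mixtures of links are links, so we may choose $\pi$ maximising $\mu_1(S_1)+\mu_2(S_2)$. Every link $\pi'$ then satisfies $\pi_i'(S_i)=1$, since otherwise $\frac12(\pi+\pi')$ would do better. We claim that $\mu_i(S_i)=1$.

The map
$$\Theta(x,x')=\Big(\frac{x+x'}{\sqrt2},\frac{x-x'}{\sqrt2}\Big)$$
preserves $\mu_i\otimes\mu_i$. Let $(X_1,X_2)$ and $(X_1',X_2')$ be independent with law $\pi$. Since $E$ is linear, for either sign the law of $2^{-1/2}(X_1\pm X_1',\,X_2\pm X_2')$ is a link. Hence $\Theta(X_i,X_i')\in S_i\times S_i$ almost surely. In other words,
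$$S_i\times S_i\subset\Theta^{-1}(S_i\times S_i)$$
up to a $\mu_i\otimes\mu_i$-null set. The two sets have the same measure, so they agree up to a null set.

It follows that $\Theta$ preserves $\gamma\otimes\gamma$, where $\gamma=\mu_i(\cdot\mid S_i)$. Under $\gamma$, each continuous linear functional has finite variance, and it has the same law as the sum of two independent copies divided by $\sqrt2$. It is therefore centered, and it is Gaussian by the central limit theorem. So $\gamma$ is a centered Gaussian measure with $\gamma\ll\mu_i$. By (G3) it is equivalent to $\mu_i$, which proves the claim.

Thus $\pi_i$ is equivalent to $\mu_i$. For $E$-invariant $A$ we have $\pi_1(A)=\pi_2(A)$, so the kernels are equivalent modulo $E$. Equivalence and singularity exclude each other, so Steps 1 and 2 prove the first two assertions.

**Step 3: the almost sure coupling.** Consider measures on $R$ whose marginals are at most $\mu_1$ and $\mu_2$. Starting from zero, repeatedly add a measure whose mass is at least half the supremum of what can still be added. The sum is a measure $\kappa$ of this kind to which nothing can be added. If it has mass one, we are done.

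Otherwise, let $\rho_i$ be the density of $\mu_i-\kappa_i$ with respect to $\mu_i$. Both sets $\{\rho_i>0\}$ have positive measure. Let $G$ be the rational span of an orthonormal basis of $\mathcal H_2$ contained in $E$. The set $\{\rho_2>0\}+G$ is $G$-invariant, so it has full $\mu_2$-measure by the zero–one law for such sets [4, Section 2.5].

Let $\pi$ be the link from Step 2. For some $h\in G$, the image of $\pi$ under $(x,y)\mapsto(x,y+h)$ charges $\{\rho_1>0\}\times\{\rho_2>0\}$. This image is a link by the Cameron–Martin theorem. Restrict it to the set where $\rho_1(x),\rho_2(y)\ge1/M$ and both of its marginal densities are at most $M$, and multiply it by $M^{-2}$. For large $M$ this gives a nonzero measure that can be added to $\kappa$, a contradiction. ∎

### A.2 Proof of Theorem 3.2

The following lemma turns a linear identity between kernels into a coupling.

**Lemma A.1.** *Let $\Psi\colon V\to\mathcal H$ be linear, and suppose that*
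$$(k_1-k_2)(\varphi,\psi)=\langle\Psi\varphi,\Phi\psi\rangle+\langle\Phi\varphi,\Psi\psi\rangle.\tag{5}$$
*Then there is a Gaussian coupling with*
$$\mathbb E\big(f_1(\varphi)-f_2(\varphi)\big)^2\le8\|\Psi\varphi\|^2\quad\text{for all }\varphi\in V.\tag{6}$$

*Proof.* First restrict to a finite-dimensional space $V_0\subset V$. Let $P$ be the orthogonal projection onto $\mathcal H_0=\Phi(V_0)$. If $\Phi\varphi=0$, then $k_i(\varphi,\cdot)=0$, and (5) gives $P\Psi\varphi=0$. Hence there are operators $M,K_1,K_2$ on $\mathcal H_0$ such that, on $V_0$, we have $P\Psi=M^*\Phi$ and $k_i=\langle K_i\Phi\cdot,\Phi\cdot\rangle$. They satisfy
$$K_i\ge0,\qquad K_1+K_2=I,\qquad K_1-K_2=M+M^*.$$

For $0<t<1$ put $\Sigma_t=tK_1+(1-t)K_2$, so that $\Sigma_t\ge\min(t,1-t)I$. Solve the linear equation
$$\dot Z_t=M\Sigma_t^{-1}Z_t,\qquad Z_{1/2}\sim\mathcal N(0,\Sigma_{1/2}).$$
The covariance $C_t$ of $Z_t$ solves $\dot C_t=M\Sigma_t^{-1}C_t+C_t\Sigma_t^{-1}M^*$. So does $\Sigma_t$, and hence $C_t=\Sigma_t$. For $h\in\mathcal H_0$ it follows that
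$$\mathbb E\langle h,\dot Z_t\rangle^2=\langle\Sigma_t^{-1}M^*h,M^*h\rangle\le\frac{\|M^*h\|^2}{\min(t,1-t)}.$$
Since $\int_0^1\min(t,1-t)^{-1/2}dt=\sqrt8$, the limits $Z_0$ and $Z_1$ exist in $L^2$. The jointly Gaussian families $\langle\Phi\varphi,Z_1\rangle$ and $\langle\Phi\varphi,Z_0\rangle$ have covariances $k_1$ and $k_2$, and they satisfy (6) on $V_0$.

Let $c_{V_0}(\varphi,\psi)$ be their cross-covariance, set to zero outside $V_0\times V_0$. It is bounded by $k_1(\varphi,\varphi)^{1/2}k_2(\psi,\psi)^{1/2}$. By Tychonoff's theorem, the net $(c_{V_0})$ has a pointwise cluster point. Bilinearity, positivity of the joint covariance and (6) each involve finitely many test functions at a time, so they pass to the limit. Now apply (G1). ∎

For any coupling, let $U_i\colon\mathcal H_i\to L^2(\Omega)$ be the isometry with $U_i\Phi_i\varphi=f_i(\varphi)$. Its range consists of centered Gaussian variables. We will use the identity
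$$f_1\otimes f_1-f_2\otimes f_2=\tfrac12(f_1-f_2)\otimes(f_1+f_2)+\tfrac12(f_1+f_2)\otimes(f_1-f_2).\tag{7}$$
For a random element $D$ of $\mathcal X$ with each $D(\varphi)\in L^2(\Omega)$, define
$$\Psi_D\varphi=\tfrac12\Pi\big(U_1^*D(\varphi),\,U_2^*D(\varphi)\big).$$
Then
$$\langle\Psi_D\varphi,\Phi\psi\rangle=\tfrac12\mathbb E\big[D(\varphi)\,(f_1+f_2)(\psi)\big].\tag{8}$$

**Proof of (a).** Given a Gaussian coupling with $D=f_1-f_2\in E$, take expectations in (7). By (8), this gives (5) with $\Psi=\Psi_D$. Moreover $\|\Psi_D\varphi\|^2\le\frac12\mathbb ED(\varphi)^2$. Since $D$ is a GP, (G2) shows that $\langle\Psi_D\cdot,\Psi_D\cdot\rangle$ has samples in $E$. The converse follows from Lemma A.1 and (G2).

**Proof of (b), $1\Rightarrow2$.** By Theorem 3.1, some coupling has $\mathbb P(f_1-f_2\in E)>0$. Since $E$ is Polish, there is a compact set $Q\subset E$ for which $\Omega_0=\{f_1-f_2\in Q\}$ has positive probability. Put
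$$w=\frac{1_{\Omega_0}}{\mathbb P(\Omega_0)},\qquad D=w\,(f_1-f_2).$$
Then $D$ takes its values in a compact subset of $E$.

*Conditioning on $\Omega_0$ perturbs each covariance by a Hilbert–Schmidt operator.* Define $S_i$ on $\mathcal H_i$ by
$$\langle(I+S_i)h,h'\rangle=\mathbb E[w\,U_ih\,U_ih'].$$
Let $(e_j)$ be an orthonormal basis of $\mathcal H_i$, and put $\xi_j=U_ie_j$. The matrix entries of $S_i$ are $\mathbb E[w(\xi_j\xi_l-\delta_{jl})]$. The variables $\xi_j\xi_l-\delta_{jl}$ with $j\le l$ are orthogonal, so Bessel's inequality gives $\|S_i\|_{\rm HS}^2\le2\mathbb Ew^2$.

If $h\ne0$, then $U_ih\neq0$ almost surely, so $\langle(I+S_i)h,h\rangle>0$. By the Fredholm alternative, $I+S_i$ is invertible.

*The decomposition.* Multiply (7) by $w$ and take expectations. By (8), $k_1-k_2=a+a^\top+b$ with
$$a=\langle\Psi_D\cdot,\Phi\cdot\rangle,\qquad b=\big\langle\Pi\big((-S_1)\oplus S_2\big)\Phi\cdot,\Phi\cdot\big\rangle\in\mathcal H\otimes\mathcal H.$$
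To show that $a\in\mathcal A(E)$, consider for $i=1,2$ the series
$$g_i=\sum_j\xi_j\,\mathbb E[\xi_jD].$$
If $D$ is replaced by a finitely-valued variable, the series converges in every $L^p(\Omega)$ with values in a finite-dimensional space. In each seminorm of $E$, our $D$ is a uniform limit of finitely-valued variables. By (2), the partial sums are therefore Cauchy in probability for each generating seminorm, and the series converges in probability in $E$.

So $g_i$ is a GP with samples in $E$, and $\mathbb Eg_i(\varphi)^2=\|U_i^*D(\varphi)\|^2$. Thus
$$\|\Psi_D\varphi\|^2\le\tfrac14\mathbb Eg_1(\varphi)^2+\tfrac14\mathbb Eg_2(\varphi)^2.\tag{9}$$
The right side is the variance of half the sum of independent copies of $g_1$ and $g_2$. By (G2), $a\in\mathcal A(E)$.

*The RKHSs.* Let $h\in\mathcal H_1$ and $\xi=U_1h$. For every $\varphi\in V$,
$$\mathbb E[w\xi f_1(\varphi)]=\mathbb E[w\xi f_2(\varphi)]+\mathbb E[\xi D(\varphi)].$$
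This says that
$$(I+S_1)h=U_2^*(w\xi)+\mathbb E[\xi D]\in\mathcal H_2+E.$$
Since $I+S_1$ is onto, $\mathcal H_1\subset\mathcal H_2+E$. By symmetry, $\mathcal H_2\subset\mathcal H_1+E$.

**Proof of (b), $2\Rightarrow3$.** Here $E$ is any subspace. Write $a=\langle\Psi\cdot,\Phi\cdot\rangle$ and $b=\langle B\Phi\cdot,\Phi\cdot\rangle$. The form $b$ is symmetric, so (5) holds for $\Psi'=\Psi+\frac12B\Phi$.

Take the coupling of Lemma A.1, and let $\mathcal G$ be the Gaussian Hilbert space it spans. By (6), there is a bounded operator $W\colon\mathcal H\to\mathcal G$ with $W\Psi'\varphi=f_1(\varphi)-f_2(\varphi)$. Define Hilbert–Schmidt operators $R_i\colon\mathcal H_i\to\mathcal G$ by
$$R_1h=\tfrac12WB\Pi(h,0),\qquad R_2h=-\tfrac12WB\Pi(0,h).$$
By (G1) and (G2), the families $f_i'(\varphi)=(U_i-R_i)\Phi_i\varphi$ define jointly Gaussian GPs. Their difference is
$$f_1'(\varphi)-f_2'(\varphi)=W\Psi'\varphi-\tfrac12WB\Phi\varphi=W\Psi\varphi.$$
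By (G2), $f_1'-f_2'\in E$ almost surely.

The kernel of $f_i'$ is $\langle T_i\Phi_i\cdot,\Phi_i\cdot\rangle$, where $T_i=(U_i-R_i)^*(U_i-R_i)$. The operator $T_i-I$ is Hilbert–Schmidt, so $\ker T_i$ is finite-dimensional. It remains to remove these null spaces.

Since $\mathcal H_1+E=\mathcal H_2+E$, we can choose finitely many pairs $(u_j^1,u_j^2)\in\mathcal H_1\times\mathcal H_2$ with $u_j^1-u_j^2\in E$, such that the span of $(u_j^i)_j$ contains $\ker T_i$ for both $i$. With new independent standard normal variables $\eta_j$, put
$$\tilde f_i=f_i'+\sum_j\eta_ju_j^i.$$
Then $\tilde f_1-\tilde f_2\in E$ almost surely. The covariance operator of $\tilde f_i$ on $\mathcal H_i$ is $T_i+\sum_ju_j^i\otimes u_j^i$. It is injective and differs from $I$ by a Hilbert–Schmidt operator, so it is invertible. By (G3), the law of $\tilde f_i$ is equivalent to $\mu_i$.

**Proof of (b), $3\Rightarrow1$.** For every $E$-invariant set $A$ we have $\mathbb P(\tilde f_1\in A)=\mathbb P(\tilde f_2\in A)$. ∎

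For Remark 4.1, let $D=f_1-f_2\in L^2(\Omega;E)$, and repeat the proof of $1\Rightarrow2$ with $w=1$, approximating $D$ in $L^2(\Omega;E)$. Then $b=0$ and $\mathbb E\|g_i\|_E^2\le K^2\mathbb E\|D\|_E^2$. By (6) and (9), some Gaussian coupling has a difference whose kernel is dominated by that of $\sqrt2(g_1+g_2)$, with the $g_i$ taken independent. Jensen's inequality gives the bound $8K^2\mathbb E\|D\|_E^2$.

## B Proofs in Examples

### B.1 Proof of Theorem 3.3

We first pass from local decompositions to global ones.

**Lemma B.1.**

1. *If $H_c^\tau(O)\subset\mathcal H_k$, then every $h\in H^\tau_{\rm loc}(O)$ is the sum of a smooth function and an element of $\mathcal H_k$ of arbitrarily small norm.*
2. *Suppose that $H_c^\tau(O)\subset\mathcal H$ and that condition 1 of Theorem 3.3 holds. Then $k_1-k_2=a_0+a_0^\top+b_0$ with $a_0\in\mathcal A(C^{s-}_{\rm loc}(O))$ and $b_0\in\mathcal H\otimes\mathcal H$. If $b=0$, we may take $b_0=0$.*

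*Proof.* Let $(\chi_j)\subset V$ be a partition of unity whose supports have a locally finite family of compact neighbourhoods $Q_j\subset O$. By the closed graph theorem, on functions supported in $Q_j$ the RKHS norm is at most a constant $C_j$ times the $H^\tau$ norm. For part 1, mollify each $\chi_jh$ within $Q_j$, with an error of RKHS norm at most $2^{-j}\epsilon$, and sum.

For part 2, fix non-integers $t_l\uparrow s$. The mollifications of $a_{ij}=(\chi_i\otimes\chi_j)a$ converge uniformly as $H^\tau$-valued functions, and they are bounded in each $C^{t_l}(\mathbb R^d;H^\tau)$. By interpolation they converge in each of these spaces. Choose smooth $\tilde a_{ij}$ supported in $Q_i\times Q_j$ with
$$\|a_{ij}-\tilde a_{ij}\|_{C^{t_l}(\mathbb R^d;\mathcal H)}\le2^{-j}\quad\text{for }l\le j.$$
Then $a'=\sum_{i,j}(a_{ij}-\tilde a_{ij})$ belongs to $C^{s-}_{\rm loc}(O;\mathcal H)$, and $a-a'$ is smooth. In the same way, with errors $2^{-i-j}$ and a final symmetrisation, we find a symmetric $b_0\in\mathcal H\otimes\mathcal H$ with $b-b_0$ smooth. If $b=0$, take $b_0=0$.

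The remainder $c=k_1-k_2-a'-a'^\top-b_0$ is smooth and symmetric. Choose a smooth proper function $\rho\colon O\to[0,\infty)$. Choose a smooth $\vartheta$ with $\vartheta(t)+\vartheta(-t)=1$ and $\vartheta(t)=0$ for $t\le-1$. Put $\theta(x,y)=\vartheta(\rho(x)-\rho(y))$. Then $c=\theta c+(\theta c)^\top$.

For $x$ in a compact set, $\theta(x,\cdot)$ is supported in a fixed compact set. Hence $\theta c\in C^\infty(O;\mathcal H)$. Take $a_0=a'+\theta c$ and use (1). ∎

The next lemma extracts the regularity of $\delta$ from a decomposition that need not be stationary.

**Lemma B.2.** *Let $k_1,k_2$ be stationary of type $\tau$, and let $t\ge0$. If they are equivalent modulo $H^t_{\rm loc}(O)$, then $\delta\in H_{\rm loc}^{\tau+\min(t,\tau)}(O-O)$. If they have a Gaussian coupling with difference in $H^t_{\rm loc}(O)$, then $\delta\in H_{\rm loc}^{\tau+t}(O-O)$.*

*Proof.* Take $a$ and $b$ from Theorem 3.2, with $b=0$ in the second case. Let $r$ be the exponent claimed. In an orthonormal basis $(e_j)$ of $\mathcal H$, write $a=\sum u_j\otimes e_j$. The GP $g=\sum\xi_ju_j$ has samples in $H^t_{\rm loc}$. By Fernique's theorem,
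$$\sum_j\|\chi u_j\|_{H^t}^2=\mathbb E\|\chi g\|_{H^t}^2<\infty\quad\text{for }\chi\in V.$$
Multiplication by a test function maps $\mathcal H$ boundedly into $H^\tau(\mathbb R^d)$. Hence
$$F(x,y)=\chi(x)\chi'(y)\delta(x-y)\in H^t\otimes H^\tau+H^\tau\otimes H^t+H^\tau\otimes H^\tau,$$
and the last summand is absent when $b=0$. On the strip $|\xi+\eta|\le1$, the weights $1+|\xi|$ and $1+|\eta|$ are comparable. Therefore
$$\int_{|\zeta|\le1}\int_{\mathbb R^d}(1+|\xi|)^{2r}\,|\hat F(\xi,\zeta-\xi)|^2\,d\xi\,d\zeta<\infty.$$
A change of variables gives $\hat F(\xi,\zeta-\xi)=\widehat{w_\zeta\delta}(\xi)$, where
$$w_\zeta(h)=\int\chi(y+h)\chi'(y)e^{-i\zeta\cdot y}\,dy.$$
So $w_\zeta\delta\in H^r(\mathbb R^d)$ for almost every $|\zeta|\le1$.

Given $x_0,y_0\in O$, choose $\chi,\chi'\ge0$ positive at $x_0,y_0$ respectively. For small $\zeta$, the smooth function $w_\zeta$ is nonzero at $x_0-y_0$. Hence $\delta$ is of class $H^r$ near that point. ∎

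*Proof of Theorem 3.3.* Let $E=C^{s-}_{\rm loc}(O)$. By Lemma B.1(1), $\mathcal H_1+E=\mathcal H_2+E$, and $E\cap\mathcal H_2$ is dense in $\mathcal H_2$. By Theorem 3.1, either there is an almost sure coupling or the kernels are singular modulo $E$.

Multiplication by a test function maps $\mathcal H$ boundedly into $H^\tau(\mathbb R^d)$, by the closed graph theorem. So condition 1 is necessary by Theorem 3.2 and (1). It is sufficient by Lemma B.1(2) and Theorem 3.2. The same argument with $b=0$ treats Gaussian couplings.

In the stationary case, necessity follows from Lemma B.2, since $E\subset H^t_{\rm loc}(O)$ for $0\le t<s$. For sufficiency we verify condition 1. Given $\chi,\chi'$, we may multiply $\delta$ by a cutoff supported in $O-O$ and equal to one near $\operatorname{supp}\chi-\operatorname{supp}\chi'$. This leaves $(\chi\otimes\chi')(k_1-k_2)$ unchanged.

- If $\delta\in H^{\tau+t}$ for all $t<s$, then Plancherel's theorem shows that $x\mapsto\delta(x-\cdot)$ is of class $C^{s-}$ with values in $H^\tau$. Take $a=\frac12(k_1-k_2)$ and $b=0$.
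- If $\delta\in H^{2\tau}$, then $(\chi\otimes\chi')(k_1-k_2)\in H^{2\tau}(\mathbb R^{2d})\subset H^\tau\otimes H^\tau$. Take $a=0$ and $b=k_1-k_2$.

The first case covers Gaussian couplings, and general couplings when $s\le\tau$. The second covers general couplings when $s>\tau$. ∎

### B.2 Proof of Proposition 3.1

The function $\delta$ is smooth away from the origin, and all its derivatives decay exponentially. Since $O-O$ is a neighbourhood of the origin, $\delta\in H^r_{\rm loc}(O-O)$ if and only if $\delta\in H^r(\mathbb R^d)$.

If $c_1\ne c_2$, then $|\hat\delta(\xi)|\asymp|\xi|^{-2\tau}$ at infinity, so $\delta\in H^r$ exactly for $r<\tau+\nu$. If $c_1=c_2$ and $\kappa_1\neq\kappa_2$, then $|\hat\delta(\xi)|\asymp|\xi|^{-2\tau-2}$, so $\delta\in H^r$ exactly for $r<\tau+\nu+2$. The latter range contains $2\tau$ if and only if $d\le3$. Apply Theorem 3.3. ∎

### B.3 Proof of Proposition 3.2

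The Wendland kernel is stationary of type $\tau=n+(d+1)/2$ [25, Theorem 10.35]. Its radial profile is a polynomial on $[0,1]$ whose first odd power is $2n+1$ [25, Theorem 9.12]. The Matérn profile is an entire function with the same first odd power. By our normalisation, on the open unit ball
$$\delta(h)=|h|^{2n+3}\psi_1(h)+\psi_2(h)$$
with $\psi_1,\psi_2$ smooth. This is in $H^r_{\rm loc}$ for $r<2n+3+d/2=\tau+\nu+2$. Theorem 3.3 gives the first assertion.

By its definition as an iterated integral, the Wendland profile vanishes at $1$ to the exact order $j=\lfloor d/2\rfloor+2n+1$. Near any point of the unit sphere, $\delta$ is therefore in $H^r$ only for $r<j+\frac12$. For odd $d$ this bound equals $\tau+\nu$. Theorem 3.3 gives the second assertion. ∎

### B.4 Proof of Proposition 3.3

**Part 1.** Put $\tau=s+d/2$, and choose a non-integer $r'$ with $s+\tau<r'<r$. A compactly supported $F\in C^{r'}(\mathbb R^{2d})$ can be written as $\sum_{l\ge0}F_l$, where the $F_l$ are supported in a fixed compact set and
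$$\|\partial^\alpha F_l\|_\infty\le C_\alpha2^{l(|\alpha|-r')}.$$
To see this, take successive differences of mollifications, using a mollifier with enough vanishing moments. By interpolation, the norm of $F_l$ in $C^t(\mathbb R^d;H^\tau)$ is $O(2^{l(t+\tau-r')})$, which is summable for $t<s$. Hence condition 1 of Theorem 3.3 holds with $a=\frac12(k_1-k_2)$ and $b=0$.

Let $k_0$ be a Matérn kernel of smoothness $s$. It has samples in $C^{s-}_{\rm loc}(O)$, and its RKHS contains $H^\tau_c(O)$. Apply Lemma B.1(2) and Theorem 3.2(a) to the kernels $k_i+k_0$. This gives jointly Gaussian $F_1,F_2$ with these kernels and with $F_1-F_2\in C^{s-}_{\rm loc}(O)$.

Each $F_i$ has the law of an independent sum $f_i+g_i$ with kernels $k_i$ and $k_0$. Draw $(f_i,g_i)$ from its Gaussian conditional law given $F_i$, independently for $i=1,2$. Then $(f_1,f_2)$ is a Gaussian coupling, and
$$f_1-f_2=F_1-F_2-g_1+g_2\in C^{s-}_{\rm loc}(O).$$

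**Part 2.** Put $\tau=\nu+d/2$, so that $r=\tau+\nu=2\tau-d/2$. Let $\chi\in C_c^\infty(\mathbb R^d)$ be even and equal to one on an open ball $B\subset O-O$ centered at zero. Choose $L$ so large that $B$ contains a closed cube of side $2\pi/L$. Define
$$g(h)=\sum_{j\in\mathbb Z^d\setminus\{0\}}\varepsilon_j|j|^{-2\tau}e^{iLj\cdot h},$$
where the signs $\varepsilon_j=\varepsilon_{-j}$ are otherwise independent and uniform.

By Khintchine's inequality, almost surely $g\in H^{t,p}_{\rm loc}$ for all $t<r$ and $p<\infty$. Fix such signs. Then $g\in C^{r-}_{\rm loc}$ by Sobolev embedding. On the other hand,
$$\sum_j|j|^{2r-4\tau}=\sum_j|j|^{-d}=\infty,$$
so $g\notin H^r_{\rm loc}(B)$.

Since $\hat\chi$ decays rapidly, $|\widehat{\chi g}(\xi)|\le C(1+|\xi|^2)^{-\tau}$. For small $\epsilon>0$, the function
$$k_2(x,y)=k_1(x,y)-\epsilon(\chi g)(x-y)$$
is therefore a stationary kernel of type $\tau$. The difference $\delta=\epsilon\chi g$ belongs to $C^{r-}_{\rm loc}$ but not to $H^{\tau+\nu}_{\rm loc}(O-O)$. By Lemma B.2 and Theorem 3.1, the kernels are singular modulo $H^\nu_{\rm loc}(O)$. ∎
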